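# On the Path of Group-Wise ℓ_p Regularization: Exact Complexity and a Parity Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponents $p=1+1/k$ with integer $k$ are convenient in group bridge regression because they turn the iterative update into a polynomial equation. We ask whether this arithmetic also affects the estimator itself, and show that it governs the complexity of the regularization path. If $k$ is an odd integer, the label predicted at a test point from $n$ samples flips at most $1+k+\dots+k^{n-1}$ times along the path, whatever the features and groups, and this number is attained. For every other $p\in(1,2)$, two samples already allow arbitrarily many flips. At those exponents, with $n$ fixed, the worst-case path with $G$ features visits $\Theta(G^{n-1})$ sign vectors, compared with $O(G^{\lfloor n/2\rfloor})$ for the Lasso. With $d$ samples and $d$ features, every $p\in(1,2)$ allows $(3^d-1)/2$ flips, and this is the exact maximum at $p=4/3$. For a fixed number $G$ of arbitrarily large groups, the maximum is $\Theta(n^G)$ at every rational $p\in(1,2)$.

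*Keywords:* ℓ_p regularization, bridge regression, group bridge regression, regularization path, Lasso, model selection, tensor eigenvectors

## 1. Introduction

A regularized learning method produces a whole family of predictors, from which one is chosen by validation. We study the family

$$
\mathbf x(\lambda)=\arg\min_{\mathbf x}\ \frac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\frac{\lambda}{p}\sum_{g=1}^G\|\mathbf x_g\|_2^p,\qquad \lambda>0. \tag{1}
$$

Here $1<p\le2$, $\mathbf y\in\mathbb R^n$, and $\mathbf A=[\mathbf A_1\ \dots\ \mathbf A_G]$ is divided into groups of columns. Problem (1) is group bridge regression, and groups of size one give ordinary bridge regression [1]. The curve $\lambda\mapsto\mathbf x(\lambda)$ is the *regularization path*.

Pham [2] advocates (1) as a stable alternative to the Lasso and the group Lasso. He observes that its ADMM and FISTA updates reduce to a polynomial equation when

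$$k=\frac1{p-1}$$

is an integer, and gives analytical updates for $p=2,\,3/2,\,4/3,\,5/4$. In that work these exponents are special for computational reasons only. It is natural to ask whether they also give a simpler family of predictors. How often can a prediction flip as $\lambda$ varies, and does the answer depend on the arithmetic of $p$?

The two endpoints are well understood. At $p=2$ a prediction is a rational function of $\lambda$ of degree at most $n$. At $p=1$ the path is piecewise linear [3]. Following an exponential example for support vector machines [4], Mairal and Yu [5] found the exact worst-case number of its segments. When samples are few, the sign vectors of the Lasso are limited by the faces of a polytope [6]. The piecewise structure also underlies guarantees for tuning the elastic net [7], and pathwise algorithms exist for nonconvex bridge penalties [8]. For $1<p<2$, we know of no earlier worst-case analysis of the path.

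In this work, we show that the dividing line is whether $k$ is an *odd* integer. With two samples, a prediction flips at most four times at $p=4/3$, however many features there are. At $p=3/2$, $5/4$ or $1.33$, it can flip arbitrarily often. Table 1 summarizes the high-dimensional case. For $n\ge3$, all exponents in $(1,2)$ outside one sequence have a more complex worst-case path than either the Lasso or ridge regression.

Table 1: Worst case with $n\ge2$ samples, as the number $G$ of features grows. Here $D_n(k)=1+k+\dots+k^{n-1}$.

| Exponent | Distinct sign vectors | Flips of one prediction |
|---|---|---|
| $p=1$ (known) | $O(G^{\lfloor n/2\rfloor})$ | $O(G^{\lfloor n/2\rfloor})$ |
| $k$ odd: $p=2,\,4/3,\,6/5,\dots$ | $2D_{n-1}(k)\,G+O(1)$ | exactly $D_n(k)$ |
| $k$ even: $p=3/2,\,5/4,\dots$ | $\Theta(G^{n-1})$ | $\Theta(G^{n-1})$ |
| $k$ not an integer | $\Theta(G^{n-1})$ | $\Omega(G^{n-1})$ |

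Several ingredients come from earlier work. The dual of bridge regression is polynomial when the conjugate exponent $k+1$ is even, which is the basis of tensor kernels [9]. The same exponents are exceptional in subspace sketching [10]. The number $D_n(k)$ counts the eigenvectors of a generic tensor [11], and these can all be real [12]. Our upper bound for odd $k$ is a reduction to that count. Our constructions add one sample at a time on a small scale, as in [5], and compose oscillating functions, as in depth separation for neural networks [13]. They exceed what is possible for the Lasso because, for $p>1$, arbitrarily weak features remain active.

Section 2 states the results. Section 3 constructs the worst-case problems, Section 4 gives explicit examples, and Section 5 concludes. The upper bounds are proved in the Appendix.

## 2. Path Complexity with ℓ_p-norm Regularization

We first record the basic properties of (1), assuming $\mathbf y\ne\mathbf 0$ throughout. The objective is strictly convex and coercive. Its minimizer is therefore unique and jointly continuous in $(\mathbf A,\mathbf y,\lambda)$. Comparison with $\mathbf x=\mathbf 0$ shows that $\mathbf x(\lambda)\to\mathbf 0$ as $\lambda\to\infty$.

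Write $\mathbf r=\mathbf y-\mathbf A\mathbf x$ and $\psi(\mathbf v)=\|\mathbf v\|_2^{k-1}\mathbf v$. The optimality conditions are

$$
\mathbf x_g=\lambda^{-k}\psi(\mathbf A_g^T\mathbf r),\qquad g=1,\dots,G. \tag{2}
$$

They imply

$$
h(\lambda):=\mathbf y^T\mathbf r=\|\mathbf r\|_2^2+\lambda\sum_g\|\mathbf x_g\|_2^p>0. \tag{3}
$$

A *test function* is an affine function of the path, $f(\lambda)=b-\mathbf a^T\mathbf x(\lambda)$. Its sign gives the label predicted at $\mathbf a$ with threshold $b$. Its square is the validation loss on the sample $(\mathbf a,b)$. We say that $f$ has $M$ *flips* if there are $\lambda_0<\dots<\lambda_M$ with $f(\lambda_{i-1})f(\lambda_i)<0$ for all $i$.

Over all problems with $n$ samples and $G$ groups of size one, define:

- $M_p(n,G)$, the supremum of the number of flips of a test function;
- $S_p(n,G)$, the largest number of distinct vectors $\operatorname{sign}\mathbf x(\lambda)\in\{-1,0,1\}^G$ on one path;
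- $V_p(n,G)$, the largest $V$ such that some $V$ test functions take all $2^V$ patterns of nonzero signs on one path.

The last quantity is the worst-case VC dimension of the classifiers among which validation chooses. We write $M_p^{\rm gr}(n,G)$ for the first quantity when groups may have any size. All four are nondecreasing in $n$ and $G$, since zero rows and columns can be appended.

The reference point is the following result.

**Theorem 2.1** (Mairal and Yu [5])**.** *If $\mathbf A$ has $d$ linearly independent columns, the Lasso path has at most $(3^d+1)/2$ linear segments, including the one on which it is zero. This number is attained.*

A Lasso test function thus has at most $(3^d-1)/2$ flips. When $G>n$ and the columns are in general position, the signed active columns span a face of $\operatorname{conv}\{\pm\mathbf A_j\}$ [6]. For fixed $n$, this polytope has $O(G^{\lfloor n/2\rfloor})$ faces [14], which gives the first row of Table 1.

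Our first two results give the parity law.

**Theorem 2.2.** *Let $k$ be an odd integer and $n\ge2$.*

*(a) For any group structure, a test function is identically zero or has at most $D_n(k)$ zeros. For $G\ge3kn$,*

$$M_p(n,G)=M_p^{\rm gr}(n,G)=D_n(k).$$

*(b) For fixed $n$ and $k$, we have $S_p(n,G)=2D_{n-1}(k)\,G+O(1)$.*

**Theorem 2.3.** *Let $k>1$ be any real number other than an odd integer, and let $G\ge n\ge2$. Then*

$$
\left(\frac{G}{6(n-1)}\right)^{n-1}\le S_p(n,G)\le\left(\frac{2eG}{n-1}\right)^{n-1}.
$$

*The same lower bound holds for $M_p(n,G)$. If $k$ is an even integer, then also $M_p(n,G)\le D_n(k)\,S_p(n,G)$.*

Next, the bound that Theorem 2.1 gives for the Lasso is reached at every exponent in $(1,2)$, and it is exact at $p=4/3$.

**Theorem 2.4.** *Let $1<p<2$ and $d=\min(n,G)$. Then*

$$M_p(n,G)\ge\frac{3^d-1}{2}.$$

*Equality holds for all $n$ and $G$ when $p=4/3$. For rational $p$, there is a constant $C_p$ with $M_p(n,G)\le C_p^G$.*

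When groups are few but large, samples and groups exchange roles.

**Theorem 2.5.** *Let $1<p<2$ and $n\ge2G$. Then $M_p^{\rm gr}(n,G)\ge(n/(3G))^G$. For rational $p$, there is a constant $C_p$ with $M_p^{\rm gr}(n,G)\le(C_pn)^G$.*

Finally, we obtain the capacity of the single parameter $\lambda$.

**Corollary 2.6.** *Let $n\ge2$ and $G\ge6n$. With constants depending only on $p$:*

- *$V_2(n,G)=O(\log n)$;*
- *$V_p(n,G)=\Theta(n)$ if $k\ge3$ is an odd integer;*
- *$V_p(n,G)=\Omega(n\log(G/n))$ for all other $p\in(1,2)$, and this is tight if $k$ is an even integer.*

## 3. Worst-Case Constructions

We now prove all the lower bounds. A *crossing* of $f$ is a compact interval in $(0,\infty)$ at whose endpoints $f$ has strictly opposite signs. By continuity, $f$ has $M$ flips if and only if it has $M$ disjoint crossings. Crossings survive small perturbations, so we may always assume $b\ne0$.

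The constructions in Sections 3.2 and 3.3 start from $\mathbf A=(1)$ and $\mathbf y=(1)$. This path is strictly decreasing, so any prescribed compact interval is a crossing of some test function.

### 3.1. Adding a weak sample

The common step turns a test point into a weak training sample. Its residual is then read by still weaker features.

**Lemma 3.1.** *Let $f=b-\mathbf a^T\mathbf x$ be a test function, and let $\boldsymbol\tau\in\mathbb R^m$ be a vector of knots. Let $(\mathbf x^\varepsilon,\mathbf z^\varepsilon)$ be the path of*

$$
\mathbf A^\varepsilon=\begin{pmatrix}\mathbf A&-\varepsilon^2\mathbf y\boldsymbol\tau^T\\ \varepsilon\mathbf a^T&\varepsilon\mathbf 1^T\end{pmatrix},\qquad
\mathbf y^\varepsilon=\begin{pmatrix}\mathbf y\\ \varepsilon b\end{pmatrix},
$$

*where each new column is its own group. Then*

$$
z_j^\varepsilon=\varepsilon^{2k}\lambda^{-k}\psi(f^\varepsilon-\tau_jh^\varepsilon) \tag{4}
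$$

*for continuous functions $f^\varepsilon,h^\varepsilon$ independent of $j$. As $\varepsilon\downarrow0$, we have $(\mathbf x^\varepsilon,f^\varepsilon,h^\varepsilon)\to(\mathbf x,f,h)$ uniformly on compact intervals.*

*Proof.* At $\varepsilon=0$ the path is $(\mathbf x,\mathbf 0)$. Joint continuity gives $(\mathbf x^\varepsilon,\mathbf z^\varepsilon)\to(\mathbf x,\mathbf 0)$ uniformly on compact intervals.

Put $f^\varepsilon=b-\mathbf a^T\mathbf x^\varepsilon-\mathbf 1^T\mathbf z^\varepsilon$, and let $h^\varepsilon$ be the inner product of $\mathbf y$ with the first $n$ residuals. These functions converge to $f$ and $h$. The last residual is $\varepsilon f^\varepsilon$, so the $j$th new column has inner product $\varepsilon^2(f^\varepsilon-\tau_jh^\varepsilon)$ with the residual vector. Now apply (2). ∎

Consequently, for any combination $\Phi(t)=\sum_jc_j\psi(t-\tau_j)$, the extended problem has a test function

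$$
\varepsilon^{-2k}\mathbf c^T\mathbf z^\varepsilon\ \longrightarrow\ (h/\lambda)^k\,\Phi(f/h). \tag{5}
$$

We will use repeatedly that finitely many strict inequalities, valid for the limits on compact sets, remain valid for small $\varepsilon$.

### 3.2. One feature per sample

**Lemma 3.2.** *Let $k>1$. If a test function has $M\ge1$ flips, then adding one sample and one feature yields a test function with $3M+1$ flips.*

*Proof.* Take $M$ disjoint crossings of $f$, with $b\ne0$. Since $f(\lambda)\to b$, there is a point $\lambda_*$ to the right of all of them at which $f$ has the sign of $b$. Consider

$$
F=\lambda^{-k}\psi(f)-\eta f=f\cdot\big(\lambda^{-k}|f|^{k-1}-\eta\big).
$$

Choose $\eta>0$ so small that $F$ has the sign of $f$ at $\lambda_*$ and at all endpoints of the crossings.

Within a crossing, $F$ has the sign opposite to $f$ just before the first zero of $f$ and just after the last zero. Hence $F$ flips three times in each crossing. It flips once more after $\lambda_*$, because $F(\lambda)\to-\eta b$.

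Apply Lemma 3.1 with the single knot $0$. The test function $\varepsilon^{-2k}z^\varepsilon-\eta(b-\mathbf a^T\mathbf x^\varepsilon)$ converges to $F$, so it has $3M+1$ flips for small $\varepsilon$. ∎

Starting from one flip, $d-1$ applications give $(3^d-1)/2$ flips with $d$ samples and $d$ features. This is the lower bound in Theorem 2.4.

### 3.3. Many features per sample

Call a positive integer $L$ *admissible* if $k$ is not an odd integer, or if $L\le k$. The next lemma is the only step of the constructions that depends on the arithmetic of $k$.

**Lemma 3.3.** *Let $L$ be admissible. Every neighborhood of $0$ contains a set of at most $3L$ knots $\tau_j$ and disjoint compact intervals $J_1<\dots<J_L$ such that:*

*(a) some combination of the functions $\psi(\cdot-\tau_j)$ has strictly opposite signs at the endpoints of every $J_\ell$;*

*(b) a knot lies strictly between each two consecutive intervals;*

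*(c) for every $\boldsymbol\sigma\in\{-1,1\}^L$, some combination has sign $\sigma_\ell$ throughout $J_\ell$ for all $\ell$.*

*Proof.* Any $L+1$ distinct translates of $\psi$ are linearly independent. If $k$ is not an odd integer, this holds because each translate fails to be infinitely differentiable exactly at its own knot. If $k$ is odd, the translates are $(t-\tau)^k$, and independence follows from $L\le k$ and the Vandermonde determinant.

For finitely many independent functions, one can choose equally many points at which the evaluation matrix is nonsingular. So some combination $\Phi$ of the translates with knots $0,\dots,L$ alternates in sign at points $t_0<\dots<t_L$.

The function $\Phi$ is analytic away from the knots. After adding a small generic multiple of $\psi$, it vanishes on no interval. The closures of $\{\Phi>0\}$ and $\{\Phi<0\}$ then cover $[t_{\ell-1},t_\ell]$, so they meet at a point $s_\ell\in(t_{\ell-1},t_\ell)$.

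The functions $\tau\mapsto\psi(s_\ell-\tau)$ are also independent. Add $L$ knots at which their evaluation matrix is nonsingular. Every sign pattern at $s_1,\dots,s_L$ is now realized by a combination of translates. Choose disjoint neighborhoods of the $s_\ell$ on which these $2^L$ combinations keep their signs. Inside the $\ell$th neighborhood, choose $J_\ell$ so that $\Phi$ has opposite signs at its endpoints. This gives (a) and (c).

Adding $L-1$ knots gives (b), for a total of at most $3L$. Since $\psi$ is homogeneous, knots and intervals can be scaled together into any neighborhood of $0$. ∎

**Lemma 3.4.** *Let $L$ be admissible, and let $I_1,\dots,I_M$ be disjoint crossings of a test function. After adding one sample and at most $3L$ features, there are disjoint compact intervals $I_{i\ell}\subset I_i$, $1\le\ell\le L$, such that:*

*(a) all $I_{i\ell}$ are crossings of one test function, which has a further crossing disjoint from them;*

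*(b) for $\ell<\ell'$, some new coefficient is negative on every $I_{i\ell}$ and positive on every $I_{i\ell'}$;*

*(c) for every $\boldsymbol\sigma\in\{-1,1\}^L$, some test function has sign $\sigma_\ell$ throughout $I_{i\ell}$ for all $i,\ell$.*

*The old coefficients can be kept arbitrarily close to their former values on $\bigcup_iI_i$.*

*Proof.* By (3), the image of each $I_i$ under $f/h$ contains a neighborhood of $0$. Apply Lemma 3.3 in the intersection of these neighborhoods. By continuity, there is a subinterval $I_{i\ell}\subset I_i$ that $f/h$ maps onto $J_\ell$, with endpoints going to the two endpoints. These subintervals are disjoint because the $J_\ell$ are.

Apply Lemma 3.1 with the knots just obtained and small $\varepsilon$. Then (4) gives (b), and (5) gives (c). Also by (5), all $I_{i\ell}$ are crossings of a test function $F=\varepsilon^{-2k}\mathbf c^T\mathbf z^\varepsilon$.

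This $F$ tends to $0$ as $\lambda\to\infty$. Choose $\lambda_*$ just to the right of the last $I_{i\ell}$, with $F(\lambda_*)\ne0$. Subtracting a small constant with the sign of $F(\lambda_*)$ preserves all crossings and creates another after $\lambda_*$. ∎

**Flips.** Each application of Lemma 3.4 turns $M$ flips into $LM+1$. After $n-1$ applications,

$$
M_p(n,G)\ge D_n(L)\qquad\text{whenever }G\ge1+3L(n-1). \tag{6}
$$

For odd $k$, the choice $L=k$ gives the lower bound in Theorem 2.2(a).

**Sign vectors and VC dimension.** Discard the additional crossing at each step. The final crossings are then indexed by words in $\{1,\dots,L\}^{n-1}$. Choose each extension close enough to preserve properties (b) and (c) from all earlier steps.

By (b), crossings with different words carry different sign vectors. By (c), any binary function of any one letter is the sign of a test function, and we may take $\lfloor\log_2L\rfloor$ binary digits of each letter. Under the condition in (6), therefore,

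$$
S_p(n,G)\ge L^{n-1},\qquad V_p(n,G)\ge(n-1)\lfloor\log_2L\rfloor. \tag{7}
$$

If $k$ is not an odd integer, take $L=\lfloor(G-1)/(3(n-1))\rfloor$. When $L\ge1$, we have $G\le3(n-1)(L+1)\le6(n-1)L$. So (6) and (7) give the lower bounds in Theorem 2.3, which are trivial when $L=0$.

When $G\ge6n$, this $L$ is at least $2$, and (7) gives the third lower bound in Corollary 2.6. For odd $k\ge3$, use $L=2$.

**The lower bound in Theorem 2.2(b).** Put $D=D_{n-1}(k)$. By (6), there is a problem with $n-1$ samples, $O(1)$ features, and a test function $f$ with $D$ flips and $b\ne0$. By Appendix A.1, $f$ has exactly $D$ zeros $\lambda_1,\dots,\lambda_D$, so it changes sign at each.

The residuals at these zeros are pairwise non-proportional. Indeed, proportional residuals give proportional solutions by (2). The equation $\mathbf a^T\mathbf x=b\ne0$ then makes the solutions equal and nonzero, and (2) makes the values of $\lambda$ equal.

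For each pair $i<j$, choose $\mathbf w$ with $\mathbf w^T\mathbf r(\lambda_i)>0>\mathbf w^T\mathbf r(\lambda_j)$. Take small disjoint crossings around the zeros on which these inequalities persist. Append all the columns $\eta\mathbf w$. For small $\eta>0$ the crossings survive, and by (2) the signs of the new coefficients distinguish them. This uses $O(1)$ features.

Finally, apply Lemma 3.1 with $m$ distinct knots close to $0$ and small $\varepsilon$. On each crossing, $f^\varepsilon/h^\varepsilon$ meets all $m$ knots and all $m+1$ complementary intervals. By (4), the path visits at least $D(2m+1)$ sign vectors, with $n$ samples and $m+O(1)$ features. ∎

### 3.4. Adding a group

A large group provides another source of oscillation. We use the rational function

$$
R(\theta)=\prod_{i=1}^m\frac{\theta-i}{\theta+i}=1+\sum_{i=1}^m\frac{c_i}{\theta+i},
$$

which changes sign at $\theta=1,\dots,m$.

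**Lemma 3.5.** *Let $1<p<2$. If a test function has $M$ flips, then adding $m+1$ samples and one group of size $m+1$ yields a test function with $2mM$ flips.*

*Proof.* For $K>0$ and $\mathbf z=(z_0,\dots,z_m)$, define

$$
W(\mathbf x,\mathbf z)=\frac12\big(K(b-\mathbf a^T\mathbf x)-z_0\big)^2+\frac12\sum_{i=1}^m\big(K^{-1}-\sqrt i\,z_i\big)^2+\frac\lambda p\|\mathbf z\|_2^p .
$$

Add $\varepsilon^2W$ to the objective in (1). The result is a group bridge problem with $m+1$ new samples, whose new group of coefficients is $\varepsilon^{2/p}\mathbf z$.

Fix $\lambda$. Since $W\ge0$, the old objective at $\mathbf x^\varepsilon$ exceeds its minimum by at most $\varepsilon^2W(\mathbf x,\mathbf 0)$. Hence $\mathbf x^\varepsilon\to\mathbf x$, and $\mathbf z^\varepsilon$ tends to the minimizer $\mathbf z$ of $W(\mathbf x,\cdot)$. This minimizer is nonzero, is continuous in $\lambda$, and satisfies

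$$
z_0=\frac{Kf}{1+\theta},\qquad z_i=\frac{\sqrt i}{K(i+\theta)}\quad(i\ge1),\qquad \theta=\lambda\|\mathbf z\|_2^{p-2}.
$$

Thus $R(\theta)$ is an affine function of $\mathbf z$.

At a zero of $f$, we have $\|\mathbf z\|_2\le\sqrt m/K$, so $\theta\to\infty$ as $K\to\infty$. At a point where $f\ne0$, the inequality $K|f|\le\|\mathbf z\|_2+\lambda\|\mathbf z\|_2^{p-1}$ gives $\theta\to0$.

For large $K$, therefore, $\theta$ moves from below $1$ to above $m$ and back within each crossing. So $R(\theta)$ flips $2m$ times in each. Fix such a $K$ and take $\varepsilon$ small. ∎

Start with one group, $\mathbf A=\operatorname{diag}(\sqrt1,\dots,\sqrt m)$ and $\mathbf y=\mathbf 1$. Then $x_i=\sqrt i/(i+\theta)$, where $\theta=\lambda\|\mathbf x\|_2^{p-2}$ runs from $0$ to $\infty$. So $R(\theta)$ is a test function with $m$ flips.

After $G-1$ applications of Lemma 3.5, there are at least $m^G$ flips and at most $G(m+1)$ samples. Taking $m=\lfloor n/G\rfloor-1\ge n/(3G)$ proves the lower bound in Theorem 2.5.

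### 3.5. Discussion

- Theorem 2.2(a), and the unboundedness for other exponents, persist for columns of unit norm if more features are allowed. Perturb and rescale $\mathbf A$ so that every $\|\mathbf A_j\|_2^{k+1}$ is a positive integer. Then replace $\mathbf A_j$ by that many copies of $\mathbf A_j/\|\mathbf A_j\|_2$. By (2), the residual is unchanged, and each new coefficient is a fixed multiple of the old one.
- The $L^{n-1}$ crossings behind (7) all lie in the initial interval. They can therefore be placed between two consecutive points of any given validation grid.
- Like the example in [5], our constructions use widely separated scales, and the flips may have tiny margins. They do not conflict with the uniform stability proved in [2], and they make no claim about typical data.
- For non-integer $k$, we have determined the order of $S_p$ but have no matching upper bound for $M_p$. We also do not know whether $M_p(d,d)=(3^d-1)/2$ for $p\ne4/3$.

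## 4. Examples

### 4.1. An extremal problem with two samples

Take $p=4/3$ and

$$
\mathbf A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \mathbf y=\begin{pmatrix}2\\-1\end{pmatrix}.
$$

For $-3^{-1/3}<s<1/2$, the polynomial $q(s)=1-s+2s^3-s^4$ is positive. Direct substitution shows that

$$
\mathbf x=\frac{1-2s}{q(s)}\begin{pmatrix}1\\s^3\end{pmatrix}
\quad\text{gives}\quad
\mathbf A^T\mathbf r=\frac{1+3s^3}{q(s)}\begin{pmatrix}1\\s\end{pmatrix}.
$$

So (2) holds for some $\lambda(s)>0$. The map $s\mapsto\lambda(s)$ is continuous, and it is injective because solutions are unique. Now

$$
1-x_1-40x_2=\frac{s\,(1-38s^2+79s^3)}{q(s)}.
$$

The cubic factor has signs $-,+,-,+$ at $s=-1/2,\,0,\,1/3,\,1/2$. Its three roots and $s=0$ give four flips. By Theorem 2.2, no features or groups can produce a fifth from two samples.

### 4.2. The effect of parity

At $p=3/2$ we have $\psi(t)=t|t|$. The third difference

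$$\psi(t)-3\psi(t-1)+3\psi(t-2)-\psi(t-3)$$

is positive on $(0,3)$ and zero elsewhere. By (5), an alternating sum of narrow, disjoint copies of this bump gives any number of flips from two samples. At $p=4/3$, every combination of translates of $\psi(t)=t^3$ is a polynomial of degree at most three, so no such bump exists.

## 5. Conclusion

The arithmetic of the exponent affects the group bridge estimator as well as its solvers. At $p=2,\,4/3,\,6/5,\dots$, the sample size alone limits how often a prediction can flip, and we have found that limit exactly. At every other exponent, the path can visit a constant fraction of the largest possible number of sign vectors for each fixed sample size. The analytical exponents of [2] fall on both sides of this division.

## Appendix A. Proofs of the Upper Bounds

We use Bézout's inequality in the following form. A square system of polynomial equations has at most as many nonsingular complex solutions as the product of its degrees.

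### A.1. Odd $k$

If $k=1$, then $\mathbf x=\mathbf A^T(\mathbf A\mathbf A^T+\lambda\mathbf I)^{-1}\mathbf y$. Over the common denominator $\det(\mathbf A\mathbf A^T+\lambda\mathbf I)$, a test function has a numerator of degree at most $n=D_n(1)$. A coefficient has one of degree at most $n-1=D_{n-1}(1)$.

For $k>1$, put $\nu=\lambda^{-k/(k-1)}$ and $\mathbf u=\nu\mathbf r$, and define

$$
P(\mathbf u)=\sum_g\mathbf A_g\psi(\mathbf A_g^T\mathbf u),\qquad Q(\mathbf u)=\sum_g\mathbf a_g^T\psi(\mathbf A_g^T\mathbf u).
$$

Then (2) gives

$$
\mathbf u+P(\mathbf u)=\nu\mathbf y,\qquad \mathbf a^T\mathbf x=Q(\mathbf u)/\nu. \tag{A.1}
$$

The map $P$ is continuously differentiable and is the gradient of a convex function. Hence $\mathbf I+P'$ is positive definite. By the implicit function theorem, $\mathbf u(\nu)$ is continuously differentiable, with $\mathbf u'=(\mathbf I+P')^{-1}\mathbf y$.

For odd $k\ge3$, both $P$ and $Q$ are homogeneous polynomials of degree $k$, whatever the groups. In this case $\mathbf u(\nu)$ is analytic.

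**Test functions.** First let $b\ne0$ be a regular value of $\nu\mapsto\mathbf a^T\mathbf x$. By Sard's theorem, almost every $b$ qualifies. Each zero $\nu$ of the test function gives a solution $\mathbf u(\nu)$ of

$$
E(\mathbf u):=\mathbf u+P(\mathbf u)-\mathbf y\,Q(\mathbf u)/b=\mathbf 0. \tag{A.2}
$$

This solution is nonsingular. To see this, suppose $E'\mathbf v=\mathbf 0$ and put $c=Q'\mathbf v/b$. Then $\mathbf v=c\mathbf u'$, so $c\,(Q'\mathbf u'-b)=0$. The second factor equals $\nu\,\frac{d}{d\nu}(\mathbf a^T\mathbf x)\ne0$. Hence $c=0$ and $\mathbf v=\mathbf 0$.

If $\zeta^{k-1}=1$, then $E(\zeta\mathbf u)=\zeta E(\mathbf u)$ identically. So $\zeta\mathbf u(\nu)$ is also a nonsingular solution. These solutions are distinct and nonzero, because $\mathbf u\mapsto\mathbf u+P(\mathbf u)$ sends them to the distinct nonzero vectors $\zeta\nu\mathbf y$. The origin is one more nonsingular solution.

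If the test function has $Z$ zeros, Bézout's inequality now gives

$$(k-1)Z+1\le k^n,\qquad\text{that is,}\qquad Z\le D_n(k).$$

To cover every $b$, we use the following observation. If a nonconstant analytic function on an open interval takes almost every value at most $D$ times, then it takes every value at most $D$ times. Indeed, $D+1$ preimages of $b$ have $2D+2$ disjoint one-sided neighborhoods on which the function stays above or below $b$. At least $D+1$ of them lie on the same side, so all nearby values on that side are taken at least $D+1$ times.

This proves the upper bound in Theorem 2.2(a), for every $n\ge1$. If $n>G$ and the groups have size one, an orthogonal transformation of the samples leaves at most $G$ nonzero rows in $\mathbf A$ and does not change the path. So $M_{4/3}(n,G)\le D_{\min(n,G)}(3)$, which proves the equality in Theorem 2.4.

**Coefficients.** Let $n\ge2$ and let the groups have size one. By (2) and (3), $x_j$ has the sign of the analytic function $\phi=\mathbf A_j^T\mathbf u/\mathbf y^T\mathbf u$. Suppose that $\phi$ is nonconstant. Almost every $\tau$ is a regular value of $\phi$ for which $\mathbf w=\mathbf A_j-\tau\mathbf y$ satisfies $\mathbf w^T\mathbf y\ne0$.

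Let $\Pi$ be the orthogonal projection onto $\mathbf y^\perp$. Each solution of $\phi=\tau$ gives a solution of

$$\Pi(\mathbf u+P(\mathbf u))=\mathbf 0,\qquad \mathbf w^T\mathbf u=0.$$

This system has $n-1$ equations of degree at most $k$ and one linear equation. The solution is nonsingular, because the derivative of the first block has kernel spanned by $\mathbf u'$, and $\mathbf w^T\mathbf u'\ne0$. The origin is nonsingular because $\mathbf w^T\mathbf y\ne0$.

Multiplying by roots of unity as before gives $(k-1)Z+1\le k^{n-1}$. By the observation above, $\phi$ has at most $D_{n-1}(k)$ zeros.

For every odd $k$, then, the coefficients that are not identically zero have at most $GD_{n-1}(k)$ zeros in total. The sign vector is constant between these points. Hence $S_p(n,G)\le2GD_{n-1}(k)+1$, which completes Theorem 2.2. ∎

### A.2. Theorem 2.3 and Corollary 2.6

For every $p$, the sign vector of $\mathbf x$ is that of $\mathbf A^T(\mathbf r/h)$. The point $\mathbf r/h$ lies in the affine space $\{\mathbf v:\mathbf y^T\mathbf v=1\}$, of dimension $n-1$.

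Let $F(G,v)$ be the largest number of sign vectors of $G$ affine functions on $\mathbb R^v$. A new hyperplane adds two sign vectors for each face that it cuts, so $F(G,v)\le F(G-1,v)+2F(G-1,v-1)$. Therefore

$$
S_p(n,G)\le\sum_{i=0}^{n-1}2^i\binom Gi\le\left(\frac{2eG}{n-1}\right)^{n-1}.
$$

Now let $k$ be even, and let a test function have $M$ flips. After a small change, $b$ is a nonzero regular value and there are at least $M$ zeros.

Fix a sign vector $\boldsymbol\sigma$. In $P$ and $Q$, replace $\psi(\mathbf A_j^T\mathbf u)$ by the polynomial $\sigma_j(\mathbf A_j^T\mathbf u)^k$. At points with sign vector $\boldsymbol\sigma$, this changes neither values nor first derivatives, even when $\sigma_j=0$, since $k\ge2$. The count for (A.2) shows that at most $D_n(k)$ zeros have this sign vector. Summing over $\boldsymbol\sigma$ gives $M\le D_n(k)S_p(n,G)$ and completes Theorem 2.3.

Suppose finally that $V$ test functions take all $2^V$ patterns. Order $2^V$ values of $\lambda$ that realize them. Between consecutive values some function flips, so $2^V-1\le V\,M_p(n,G)$. Thus $V_p=O(\log(1+M_p))$, and the upper bounds in Corollary 2.6 follow from Theorems 2.2 and 2.3. ∎

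### A.3. Rational exponents

We use the following theorem [15]. For $N\ge v$ real polynomials of degree at most $B$ in $v$ variables, the sets on which their sign vector is constant have at most $(CBN/v)^v$ connected components in total, where $C$ is absolute.

The number of flips of $f$ is at most the number of components of its zero set. It therefore suffices to express that zero set as a continuous image of a set with few components.

**Theorem 2.4.** Write $k=s/t$ with integers $s>t\ge1$. For $\boldsymbol\sigma\in\{-1,1\}^G$, substitute $x_j=\sigma_jw_j^s$. The zeros of $f$ at which $\mathbf x$ lies in this closed orthant are the values of $\lambda$ in the solutions of

$$
\mathbf w\ge\mathbf 0,\qquad\lambda>0,\qquad \mathbf A_j^T(\mathbf y-\mathbf A\mathbf x)=\lambda\sigma_jw_j^t\quad(1\le j\le G),\qquad \mathbf a^T\mathbf x=b.
$$

These conditions involve $2G+2$ polynomials of degree at most $s$ in $G+1$ variables. Summing over orthants gives at most $2^G(2Cs)^{G+1}\le C_p^G$ components.

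**Theorem 2.5.** Assume $\mathbf A^T\mathbf y\ne\mathbf 0$, since otherwise the path is zero. Write $(k-1)/2=s/t$ with positive integers $s,t$. For $\boldsymbol\theta\in[0,\infty)^G$, define

$$
\mathbf r(\boldsymbol\theta)=\Big(\mathbf I+\sum_g\theta_g\mathbf A_g\mathbf A_g^T\Big)^{-1}\mathbf y,\qquad \mathbf x_g(\boldsymbol\theta)=\theta_g\mathbf A_g^T\mathbf r(\boldsymbol\theta).
$$

Then $\mathbf r=\mathbf y-\mathbf A\mathbf x$. Let $\Delta>0$ be the determinant of the inverted matrix. The functions $N_g=\Delta^2\|\mathbf A_g^T\mathbf r\|_2^2$ are polynomials of degree at most $2n-2$. They do not vanish simultaneously, because $\mathbf A^T\mathbf r=\mathbf 0$ would give $\mathbf r=\mathbf y$.

Let $\mathcal Z$ be the set of nonzero $\boldsymbol\theta\ge\mathbf 0$ satisfying

$$
\theta_g^t\sum_iN_i^s=N_g^s\sum_i\theta_i^t\quad(1\le g\le G),\qquad \Delta\cdot\big(b-\mathbf a^T\mathbf x(\boldsymbol\theta)\big)=0.
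$$

On $\mathcal Z$, define $\lambda>0$ continuously by

$$\lambda^{-kt}=\frac{\sum_i\theta_i^t}{\sum_i\|\mathbf A_i^T\mathbf r\|_2^{2s}}.$$

The first $G$ equations then say $\theta_g=\lambda^{-k}\|\mathbf A_g^T\mathbf r\|_2^{k-1}$. So (2) holds, and the last equation says $f(\lambda)=0$. Conversely, this formula for $\theta_g$ produces a point of $\mathcal Z$ from every zero of $f$.

The zero set of $f$ is therefore a continuous image of $\mathcal Z$. That set is defined by the signs of $2G+1$ polynomials of degree at most $(t+2s)n$ in $G$ variables. It has at most $(3C(t+2s)n)^G$ components, as required. ∎
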